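\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumitem,fullpage,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{lemma}[Thm]{Lemma}
\newtheorem{prop}[Thm]{Proposition}
\newtheorem{cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[Thm]{Definition}
\newtheorem{cond}[Thm]{Condition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\operatorname{L}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\allowdisplaybreaks

\title[CLT for polynomials of growing degree]{Complex random centrosymmetric matrices; CLT for polynomials of growing degree and its thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
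Let $M=n^{-1/2}[x_{ij}]$ be a random centrosymmetric matrix whose free entries are independent, satisfy $\E x_{ij}=\E x_{ij}^2=0$ and $\E|x_{ij}|^2=1$, and have bounded moments of some order $p>8$. Under stronger assumptions, Jana and Rani proved a central limit theorem for the linear eigenvalue statistic of a fixed analytic function. We show that the theorem holds, with the same variance formula, for all polynomials of degree $o(\sqrt n)$, and that it fails for some polynomials of degree $c\sqrt n$. For polynomials of degree $d$ with $N$ terms we prove a central limit theorem with a different variance whenever $N\ee^{d^2/n}\le n^{1/2-\epsilon}$. In particular, $\Tr M^k$ is asymptotically normal for $k^2\le(\frac12-\epsilon)n\log n$. The constant $\frac12$ cannot be increased: for Gaussian entries, even $n$ and $k^2\sim\frac\theta2 n\log n$ with $\theta>1$, the limit is stable of index $2/\sqrt\theta$.

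keywords: Centrosymmetric matrix, Linear eigenvalue statistics, Central limit theorem, Traces of high powers, Stable law.
\end{abstract}

\maketitle

\section{Introduction}
For an $n\times n$ matrix $M$ with eigenvalues $\lambda_1,\dots,\lambda_n$ and a test function $f$, the sum
\[
\sum_{i=1}^n f(\lambda_i)
\]
is called a linear eigenvalue statistic (LES). In many random matrix models it obeys a central limit theorem (CLT) when $f$ is fixed. We ask how fast an analytic $f$ may vary with $n$ before the CLT breaks down. We first recall what is known.

For non-Hermitian matrices with i.i.d.\ entries, Rider and Silverstein \cite{RS} proved the CLT for analytic test functions, and Nourdin and Peccati \cite{NP} treated traces of fixed powers by an invariance principle. Non-analytic functions were handled by Rider and Vir\'ag \cite{RV} for the Ginibre ensemble, and by Cipolloni, Erd\H{o}s and Schr\"oder \cite{CES} for entries with all moments. For a fixed profile rescaled to size $n^{-a}$, $a<1/2$, the CLT in the bulk is proved in \cite{CESmeso}, and an extension to the edge is outlined in \cite{CEX}. Universality in finitely many microscopic windows at the edge is proved in \cite{CESedge}.

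Traces of growing powers were studied by Sinai and Soshnikov \cite{SS} for Wigner matrices, and by Diaconis and Evans \cite{DE} for Haar unitary matrices. For the $m\times m$ Ginibre ensemble, Dubach \cite{Du} described the law of the $k$th powers of the eigenvalues. Recently, Seleznova and D\"ornemann \cite{SD} studied large Ginibre powers through traces, and found transitions of moments near $k^2=\frac1r m\log m$, $r=2,3,\dots$.

For centrosymmetric matrices, Jana and Rani \cite[Theorem 3.4]{JR} proved the CLT for a fixed entire $f$, with variance $\frac2\pi\int_{|z|<1}|f'|^2$. Their entries are i.i.d.\ and complex, have a bounded density, and satisfy a Poincar\'e inequality. They also computed covariances of traces of powers below $n^\gamma$, $\gamma<1/20$. Their later work covers $H^{2+\delta}$ test functions when all moments are finite \cite{JR2}, real entries \cite{JR3}, and exploding moments \cite{JR4}. In these CLTs the test function does not depend on $n$.

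In this article we keep to analytic test functions and to complex entries with $\E x_{ij}^2=0$, and we assume only a moment of order $p>8$. We show that the theorem of \cite{JR} extends to all polynomials of degree $o(\sqrt n)$, and not to all polynomials of degree $c\sqrt n$. For polynomials with few terms, a CLT with a larger variance continues up to degree $\sqrt{(\frac12-\epsilon)n\log n}$. Such functions oscillate on a scale smaller than the eigenvalue spacing. For Gaussian entries and even $n$ we prove a stable limit beyond this degree. In terms of the block size $m=n/2$ the threshold is $k^2=m\log m$, which lies past all the moment transitions of \cite{SD}. We know of no earlier CLT for non-Gaussian entries at degrees of order $\sqrt n$ or more, even for i.i.d.\ non-Hermitian matrices.

\section{Notations and layout}
The results are stated in Section \ref{sec:main}, and Section \ref{sec:red} prepares the matrix and the test function. In Section \ref{sec:clt} the CLT is deduced from three propositions. The first concerns Gaussian entries and is proved in Section \ref{sec:gauss}. The other two rest on a counting estimate for long index chains, which is the main new ingredient, and are proved in Section \ref{sec:count}. Section \ref{sec:sharp} shows that the thresholds are sharp. Auxiliary facts are collected in the appendix.

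We write $\ell=\log n$ and always assume that $n$ is large. The positive constants $C,c$ may depend on $p,\mu$ from Condition \ref{cond} and on other fixed parameters, but not on $n$ or on the test polynomial. The letters $Z,Z_1,Z_2,\dots$ denote independent standard complex Gaussian variables, so that $\E Z=\E Z^2=0$ and $\E|Z|^2=1$. We write $\|\cdot\|_r$ for the $L^r$ norm and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. The open unit disc is $\mathbb D$. For $1\le i\le n$ we put $i^*=n+1-i$.

\section{Main result}\label{sec:main}
\begin{defn}[Centrosymmetric matrix]
An $n\times n$ matrix $M$ is centrosymmetric if $M_{ij}=M_{i^*j^*}$ for all $i,j$.
\end{defn}

\begin{cond}\label{cond}
Let $M=n^{-1/2}[x_{ij}]_{n\times n}$, where the complex variables $x_{ij}$ are independent apart from the constraint $x_{ij}=x_{i^*j^*}$. Their laws may depend on $i,j,n$. We assume that
\begin{enumerate}[label=(\roman*)]
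\item $\E x_{ij}=\E x_{ij}^2=0$ and $\E|x_{ij}|^2=1$;
\item $\E|x_{ij}|^p\le\mu$ for some fixed $p>8$ and $\mu<\infty$.
\end{enumerate}
\end{cond}

A Poincar\'e inequality implies that all moments are finite, so this condition is weaker than the one in \cite{JR}. For $f(z)=\sum_k a_kz^k$ define
\[
\LL_f(M)=\sum_{i=1}^nf(\lambda_i)-nf(0),\qquad
\sigma_f^2=\frac2\pi\int_{\mathbb D}|f'(z)|^2\,d^2z=\sum_{k\ge1}2k|a_k|^2 .
\]
For a polynomial $f$, let $d(f)$ be its degree, let $N(f)=\#\{k\ge1:a_k\ne0\}$, and put
\[
V_n(f)=\sum_{k\ge1}w_k|a_k|^2,\qquad w_k=\frac{2n}{k}\sinh\frac{k^2}{n}.
\]

\begin{Thm}\label{thm:main}
Let $M$ satisfy Condition \ref{cond}, and let $(f_n)$ be any sequence of nonconstant polynomials.
\begin{enumerate}[label=(\alph*)]
\item If $d(f_n)=o(\sqrt n)$, then $\LL_{f_n}(M)/\sigma_{f_n}\stackrel{d}{\to}Z$.
\item If $N(f_n)\,\ee^{d(f_n)^2/n}\le n^{1/2-\epsilon}$ for a fixed $\epsilon\in(0,\frac12)$, then $\LL_{f_n}(M)/\sqrt{V_n(f_n)}\stackrel{d}{\to}Z$.
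\end{enumerate}
In particular, $\Tr M^k/\sqrt{w_k}\stackrel{d}{\to}Z$ whenever $k=k_n$ satisfies $1\le k^2\le(\frac12-\epsilon)n\log n$.
\end{Thm}

For $k\sim t\sqrt n$ we have $w_k/2k\to t^{-2}\sinh t^2>1$, so the variance in (a) is no longer correct at degree $t\sqrt n$. The next theorem shows where normality itself is lost.

\begin{Thm}\label{thm:sharp}
Let $M$ satisfy Condition \ref{cond}.
\begin{enumerate}[label=(\alph*)]
\item Fix $t>0$ and let $f_n(z)=\sum_{1\le k\le t\sqrt n}z^k$. Then $\LL_{f_n}(M)/\sqrt{V_n(f_n)}$ is tight, and none of its limit points is Gaussian.
\item Let $n$ be even, and let $k^2\sim\frac\theta2n\log n$ with $\theta>1$ fixed. If the entries are standard complex Gaussian, there are numbers $b_n=n^{\sqrt\theta/2+o(1)}$ such that
\begin{equation}\label{eq:stable}
\E\exp\big(\mathrm i\,\Re(\bar\xi\Tr M^k)/b_n\big)\to\exp\big(-|\xi|^{2/\sqrt\theta}\big),\qquad \xi\in\mathbb C.
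\end{equation}
Moreover, there is $\theta_0=\theta_0(p)>1$ such that, for $1<\theta<\theta_0$, \eqref{eq:stable} holds for all entries with $\E x_{ij}^3=\E x_{ij}^2\bar x_{ij}=0$.
\end{enumerate}
\end{Thm}

The passage from a normal to a stable limit parallels the one for sums of independent random exponentials \cite{BBM}. For fixed test functions we obtain the following.

\begin{cor}\label{cor}
Let $M$ satisfy Condition \ref{cond}.
\begin{enumerate}[label=(\alph*)]
\item Let $f$ be analytic in $\mathbb D$ with $\sigma_f<\infty$. Let $f_n$ be its Taylor polynomial of order $d_n$, where $d_n\to\infty$ and $d_n=o(\sqrt n)$. Then $\LL_{f_n}(M)\stackrel d\to\sigma_fZ$.
\item Let $f$ be analytic in a neighbourhood of $\overline{\mathbb D}$. Then $\LL_f(M)$ is defined with probability tending to one, and $\LL_f(M)\stackrel d\to\sigma_fZ$.
\end{enumerate}
\end{cor}

Part (b) is the CLT of \cite{JR} under weaker assumptions on both $M$ and $f$. We center by $nf(0)$ because the expectation of the LES need not exist. For fixed polynomials, \cite{JR} shows under its assumptions that the two centerings differ by $o(1)$.

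\section{Truncation and reduction}\label{sec:red}
We call a set $\{i,i^*\}$ a \emph{vertex} and a set $e=\{(i,j),(i^*,j^*)\}$ an \emph{edge}. This edge has tail $\{i,i^*\}$ and head $\{j,j^*\}$. There are $\lceil n/2\rceil$ vertices, and at most two edges have a given tail and head. The independent entries of $M$ form a family $x=(x_e)$ indexed by the edges. For odd $n$, the index $o=(n+1)/2$, the vertex $\{o\}$ and the edge $\{(o,o)\}$ are called \emph{central}.

As in \cite{JR}, we use Weaver's reduction \cite[Theorem 9]{We}. The matrix $M$ preserves the spaces of vectors that are even and odd under $i\mapsto i^*$. Hence $O^TMO=\operatorname{diag}(T_1,T_2)$ for an orthogonal matrix $O$ with at most two nonzero entries in each row and column. The blocks have sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$, and for $i,j\le n/2$,
\[
(T_1)_{ij}=M_{ij}+M_{ij^*},\qquad (T_2)_{ij}=M_{ij}-M_{ij^*}.
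\]
For odd $n$, also $(T_1)_{io}=\sqrt2M_{io}$, $(T_1)_{oj}=\sqrt2M_{oj}$ and $(T_1)_{oo}=M_{oo}$.

Let $\gamma=(\gamma_e)$ consist of independent copies of $Z$, except that the central edge, if there is one, carries a copy of $\sqrt2Z$. Let $G$ be the centrosymmetric matrix built from $\gamma$. Its two blocks are independent, and each has i.i.d.\ complex Gaussian entries of variance $2/n$.

We call a family $x$ \emph{admissible} if it satisfies Condition \ref{cond}, except that the central edge may have variance $1$ or $2$. We enlarge $\mu$ so that $\gamma$ is admissible. Fix $\delta>0$ with $p(\frac14-\delta)>2$, and let $\Lambda=n^{1/4-\delta}$.

\begin{lemma}\label{lem:trunc}
An admissible family $x$ can be coupled with a family $\tilde x$, admissible with a larger constant $\mu$, such that $|\tilde x_e|\le C\Lambda$ for all $e$ and $\PP(\tilde x\ne x)\le Cn^2\Lambda^{-p}$.
\end{lemma}
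\begin{proof}
Treat the edges independently. Let $B$ be the union of $\{|x_e|>\Lambda\}$ and an independent event of probability $\Lambda^{-p}$. Then $\Lambda^{-p}\le\PP(B)\le C\Lambda^{-p}$, and $\E[|x_e|^2\mid B]\le(\mu/\PP(B))^{2/p}\le C\Lambda^2$. Regard $x_e$ as a vector in $\mathbb R^2$, with mean $b$ and covariance $\Sigma$ given $B$. On $B$, replace $x_e$ by $b+\Sigma^{1/2}\varepsilon$, where $\varepsilon$ is an independent uniform element of $\{\pm1\}^2$. This vector has length at most $C\Lambda$. The moments of orders one and two are unchanged, and the $p$th moment grows by at most a constant.
\end{proof}

We call a polynomial $f=\sum a_kz^k$ \emph{normalized} if $a_0=0$, $V_n(f)\le1$ and $d(f)\le\sqrt{n\ell}$. We then write $d=d(f)$, $N=N(f)$ and
\[
\Theta=n^{-1}+N\ee^{2d^2/n}n^{-3/2}.
\]
The weights $w_k$ increase with $k$. Since $1\le\frac{\sinh y}y$ and $\ee^y\le(1+2y)\frac{\sinh y}{y}$ for $y>0$, a normalized polynomial satisfies
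\begin{equation}\label{eq:norm}
\sum_kk|a_k|^2\le1,\qquad\sum_kk|a_k|^2\ee^{k^2/n}\le2\ell .
\end{equation}

The statistic $\LL_f(M)=\Tr f(M)$ is a polynomial in the $x_e$, with no conjugates. We write it as
\[
F(x)=\sum_\Gamma c_\Gamma x^\Gamma=Q(x)+R(x),\qquad x^\Gamma=\prod_ex_e^{\Gamma_e},
\]
where $Q$ collects the multilinear monomials, those with all $\Gamma_e\le1$. We put $\partial_e=\partial/\partial x_e$.

Distinct monomials in $\gamma$ are orthogonal and have norm at least one. Distinct multilinear monomials in an admissible family are orthogonal and have squared norm at most two. So for any polynomial $H$ with multilinear part $H_{\rm ml}$, and any admissible $x$,
\begin{equation}\label{eq:ml}
\E|H_{\rm ml}(x)|^2\le2\,\E|H(\gamma)|^2 .
\end{equation}

\section{Proof of the central limit theorem}\label{sec:clt}
We discard $R$ and apply Lindeberg's replacement to $Q$, as in the invariance principle for multilinear polynomials \cite{MOO}. For fixed powers of an i.i.d.\ matrix this is the strategy of Nourdin and Peccati \cite{NP}. The general bounds in those papers have constants that grow at least exponentially with the degree. We replace them with the following three estimates, which are uniform over normalized $f$.

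\begin{prop}\label{prop:G}
For the Gaussian matrix $G$ the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\E|F(\gamma)|^2=(1+o(1))V_n(f)$.
\item $\sum_e\E|\partial_eF(\gamma)|^4\le C\ell^3\Theta$.
\item Theorem \ref{thm:main} is true with $G$ in place of $M$.
\end{enumerate}
\end{prop}

\begin{prop}\label{prop:R}
There is $c_0=c_0(p)>0$ such that $\PP(|R(x)|>n^{-c_0})\le n^{-c_0}$ for every admissible $x$.
\end{prop}

\begin{prop}\label{prop:Y}
Let $A_e$ be the supremum of $\E|\partial_eQ(x)|^4$ over admissible $x$. Then $\sum_eA_e\le\ell^C\Theta$.
\end{prop}

Together they give a comparison theorem, which also covers cases where the limit is not Gaussian.

\begin{Thm}\label{thm:comp}
Let $M$ satisfy Condition \ref{cond} and fix $\epsilon>0$. Let $f$ be a polynomial with $V_n(f)=1$ and $N(f)\ee^{2d(f)^2/n}\le n^{1-\epsilon}$. If $\phi\in C^3(\mathbb R^2)$ and its derivatives up to order three are bounded by one, then
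\[
|\E\phi(\LL_f(M))-\E\phi(\LL_f(G))|\le Cn^{-c}.
\]
\end{Thm}
\begin{proof}
We may take $a_0=0$, and then $f$ is normalized. By Proposition \ref{prop:R} it suffices to compare $\E\phi(Q(x))$ with $\E\phi(Q(\gamma))$. Take $\gamma$ independent of $x$, and replace $x_e$ by $\gamma_e$ one edge at a time. All intermediate families are admissible.

At the step for $e$, write $Q=Q_0+x_eY_e$, where $Q_0$ and $Y_e=\partial_eQ$ do not involve $x_e$. If $e$ is not central, $x_e$ and $\gamma_e$ have the same moments of orders one and two as vectors in $\mathbb R^2$. By Taylor's formula, the step changes the expectation by at most $C\E|Y_e|^3\le C\|Y_e\|_2A_e^{1/2}$. The central step changes it by at most $C\E|Y_e|\le CA_e^{1/4}$.

Each monomial involves at most $d$ edges, so $\sum_e\|Y_e\|_2^2\le2d\sum_\Gamma|c_\Gamma|^2\le2d\,\E|F(\gamma)|^2\le Cd$. By the Cauchy--Schwarz inequality and Proposition \ref{prop:Y}, the total change is at most
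\[
\ell^C\big((d\Theta)^{1/2}+\Theta^{1/4}\big).
\]
This is $O(n^{-c})$, because $d\le\sqrt{n\ell}$ and $\Theta\le n^{-1}+n^{-1/2-\epsilon}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Scale $f_n$ so that $V_n(f_n)=1$. In case (a) we have $\sigma_{f_n}\to1$ and $N\ee^{2d^2/n}\le\sqrt n$. In case (b) we have $N\ee^{2d^2/n}\le n^{1-2\epsilon}$. Apply Theorem \ref{thm:comp} and Proposition \ref{prop:G}(iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We may assume that $f$ is not constant. Part (a) follows from Theorem \ref{thm:main}(a), since $\sigma_{f_n}\to\sigma_f$.

For (b) we bound the spectral radius by the argument of Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{BCG}. A block $T$ of $M$, of size $m$, has independent centered entries of variance at most $2/n$. Expanding the determinant gives
\[
\E|\det(I-zT)|^2\le\sum_k\binom mkk!\Big(\frac2n\Big)^k|z|^{2k}\le\frac2{1-|z|^2},\qquad z\in\mathbb D.
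\]
By the mean value inequality and Montel's theorem, $\det(I-zT)$ is tight in the space of analytic functions on $\mathbb D$. So is the product over both blocks, $\chi_n(z)=\det(I-zM)$.

Near zero, $\chi_n(z)=\exp(-\sum_kz^k\Tr M^k/k)$, so each Taylor coefficient is a fixed polynomial in finitely many traces. By Theorem \ref{thm:main}(a) and the Cram\'er--Wold device, these traces converge jointly to $(\sqrt{2k}Z_k)$. Thus $\chi_n$ converges in law to $\exp(-\sum_k\sqrt{2/k}\,Z_kz^k)$, which has no zeros in $\mathbb D$. Hence, for every $\tau>0$, all eigenvalues lie in $\{|z|\le1+\tau\}$ with probability tending to one.

If $\tau$ is small, $f$ differs on this disc from its Taylor polynomial of order $\lfloor n^{1/4}\rfloor$ by $o(1/n)$. Part (a) completes the proof.
\end{proof}

\section{Calculation of variance and the Gaussian case}\label{sec:gauss}
We prove Proposition \ref{prop:G}. A block of $G$ equals $(2m/n)^{1/2}X$, where $|2m-n|\le1$ and $X$ is an $m\times m$ Ginibre matrix, whose entries are independent copies of $Z/\sqrt m$. The scalar factor multiplies the coefficients of a normalized polynomial by $1+o(1)$, uniformly. This affects none of the estimates below, so we work with $X$. Likewise, $\ee^{k^2/2m}\sim\ee^{k^2/n}$ uniformly for $k\le C\sqrt{n\ell}$.

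Write $S(g)=\sum_ig(\lambda_i(X))$ and $v(g)=\|S(g)-\E S(g)\|_2$. Let $\varphi_j$ and $P$ be as in Lemma \ref{lem:dpp}. By rotation invariance, if the $\psi_k$ are bounded radial functions, the variables $S(z^k\psi_k)$, $k\ge1$, are centered and orthogonal.

\subsection{The variance}
The squared norm of $z^k\varphi_j$ is $(j+k)!/(j!\,m^k)$. Summing over $j<m$ gives, for $1\le k\le m$,
\begin{equation}\label{eq:rad}
\E S(|z|^{2k})=\frac m{k+1}\prod_{l=1}^k\Big(1+\frac lm\Big)\le\frac{Cm}k\,\ee^{k^2/2m}.
\end{equation}
By Lemma \ref{lem:dpp}, $v(z^k)^2$ is the same sum restricted to $j=m-i$, $1\le i\le k$. So, uniformly for $k\le\sqrt{n\ell}$,
\[
v(z^k)^2=\sum_{i=1}^k\prod_{l=1}^k\Big(1+\frac{l-i}m\Big)
=\ee^{O(k^3/m^2)}\sum_{i=1}^k\ee^{\frac km(\frac{k+1}2-i)}
\sim\frac{\sinh(k^2/2m)}{\sinh(k/2m)}\sim\frac{w_k}2 .
\]
Adding the two independent blocks proves (i).

\subsection{Degrees up to $\sqrt n$}
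The next lemma adapts the method of \cite{DS,DE} for Haar unitary matrices. The Schur function average in its proof is known; see \cite{FR}.

\begin{lemma}\label{lem:schur}
Let $f=\sum_{k=1}^Da_kz^k$ and $W=\sum_ka_k\sqrt kZ_k$. If $r,s\ge0$ are integers with $(r+s)D\le m$, then
\[
\big|\E\, S(f)^r\overline{S(f)}{}^s-\E\, W^r\overline W{}^s\big|\le\big(\ee^{(r+s)^2D^2/m}-1\big)\|W^r\|_2\|W^s\|_2 .
\]
\end{lemma}
\begin{proof}
Let $\nu,\nu'$ be partitions with at most $m$ parts. The bialternant formula for Schur functions and Andr\'eief's identity give
\[
\E\,\mathsf s_\nu(X)\overline{\mathsf s_{\nu'}(X)}
=\delta_{\nu\nu'}\prod_{i=1}^m\frac{(\nu_i+m-i)!}{(m-i)!\,m^{\nu_i}}
=\delta_{\nu\nu'}\prod_{(i,j)\in\nu}\Big(1+\frac{j-i}m\Big).
\]
The last product differs from one by at most $\ee^{|\nu|^2/m}-1$. Expand the $r$th and $s$th powers of $\sum_k a_k\mathsf p_k$ in Schur functions, where $\mathsf p_k$ is the power sum. The claim follows from Lemma \ref{lem:hall} and the Cauchy--Schwarz inequality.
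\end{proof}

If $d(f_n)=o(\sqrt n)$, $f_n(0)=0$ and $\sigma_{f_n}=1$, the lemma shows that all moments of $S(f_n)$ converge to those of $Z/\sqrt2$. This proves (iii) in case (a).

\subsection{Fourth moments}
We first show that a normalized $f$ satisfies
\begin{equation}\label{eq:four}
\E|S(f)|^4\le C\ell^2n\Theta .
\end{equation}
The terms of degree at most $\sqrt m$ have bounded fourth moment by Lemma \ref{lem:schur} and \eqref{eq:norm}. Let $g$ be the sum of the other terms. Each coefficient of $g^2$ is a sum of at most $N$ products. By \eqref{eq:rad} and \eqref{eq:norm},
\[
\E S(|g|^4)\le CN\sqrt m\sum_{k,l>\sqrt m}|a_k|^2|a_l|^2\ee^{(k+l)^2/n}\le CN\ell^2\ee^{2d^2/n}m^{-1/2}.
\]
Since $v(g)\le C$, Lemma \ref{lem:ros} gives \eqref{eq:four}.

Regard $S(f)$ as a polynomial in the standard Gaussian variables $\sqrt mX_{ab}$. Its gradient has squared length $\|f'(X)\|_{\HS}^2/m$. By Lemma \ref{lem:grad} and \eqref{eq:four},
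\[
\E\|f'(X)\|_{\HS}^4\le Cm^2d^2\ell^2n\Theta .
\]
Also $\Tr f'(X)=ma_1+S(f'-a_1)$, and $(f'-a_1)/d$ is normalized with at most $N$ terms. Hence $\E|\Tr f'(X)|^4\le Cm^4+Cd^4\ell^2n\Theta$. The law of $X$ is invariant under unitary conjugation, so Lemma \ref{lem:haar} and $\Theta\ge1/n$ yield
\[
\sum_{a,b}\E|f'(X)_{ab}|^4\le C\ell^3n^2\Theta .
\]
Finally, $\partial_eF(\gamma)=n^{-1/2}\sum_{(i,j)\in e}f'(G)_{ji}$. Conjugation by $O$ changes the sum of the fourth powers of the moduli of the entries by at most a constant factor. This proves (ii).

\subsection{Degrees beyond $\sqrt n$}
Here we cut off the outermost eigenvalues and then use cumulants, in the spirit of \cite{So}. Let $\kappa(g_1,\dots,g_r)$ be the joint cumulant of $S(g_1),\dots,S(g_r)$. The following bound is a variant of the commutator estimate of Breuer and Duits \cite{BD}.

\begin{lemma}\label{lem:cum}
For $r\ge2$ and bounded functions $g_1,\dots,g_r$,
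\[
|\kappa(g_1,\dots,g_r)|\le C_r\,v(g_1)\sum_{j=2}^rv(g_j)\prod_{i\ne1,j}\|g_i\|_\infty .
\]
\end{lemma}
\begin{proof}
Let $u=\sum_{i\ge2}t_ig_i$ with $|t_i|\le(2r\|g_i\|_\infty)^{-1}$. Then $\|\ee^u-1\|_\infty\le2/3$, so $P\ee^uP$ has an inverse of norm at most $3$ on the range of $P$. By Lemma \ref{lem:dpp},
\[
\frac{\partial}{\partial t_1}\Big|_{t_1=0}\log\E\,\ee^{S(t_1g_1+u)}
=\Tr Pg_1P+\Tr\big[(P\ee^uP)^{-1}P\ee^u(I-P)g_1P\big].
\]
We have $\|(I-P)g_1P\|_{\HS}=v(g_1)$. Expanding the exponential gives
\[
\|P\ee^u(I-P)\|_{\HS}\le\|[P,\ee^u]\|_{\HS}\le\ee^{1/2}\|[P,u]\|_{\HS}\le C\sum_{j\ge2}|t_j|v(g_j).
\]
The cumulant is the coefficient of $t_2\cdots t_r$ in the second trace, so Cauchy's estimate on the polydisc proves the claim.
\end{proof}

Now assume the hypothesis of Theorem \ref{thm:main}(b), with $f=f_n$, $a_0=0$ and $V_n(f)=1$. There are at least $c\ell/\log\ell$ disjoint intervals $(D,D\ell]$ with $n^{1/2-\epsilon/2}\le D\le n^{1/2-\epsilon/4}$. Choose one on which $\sum w_k|a_k|^2=o(1)$. Put
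\[
r_k=\exp\Big(\frac k{2m}+\frac{\ell^{3/4}}{2k}\Big),\qquad
g=\sum_{k\le D}a_kz^k\mathbf 1_{|z|\le r_k},\qquad
h=\sum_{k>D\ell}a_kz^k\mathbf 1_{|z|\le r_k}.
\]
We have $r_k^k\le n^{o(1)}\ee^{k^2/n}$. The Cauchy--Schwarz inequality and \eqref{eq:norm} give
\begin{equation}\label{eq:sup}
\|g\|_\infty\le n^{o(1)},\qquad
\|h\|_\infty\le n^{o(1)}\big(N\ee^{d^2/n}/D\big)^{1/2}\le n^{-\epsilon/4+o(1)} .
\end{equation}

To estimate the effect of the cutoffs, let $l=\lceil\sqrt m\rceil$ and $\beta_k=\sqrt m\,\ell^{3/4}/k$. For $k\le d$ we have $\beta_k\ge\ell^{1/4}/2$. By Lemma \ref{lem:dpp} and \eqref{eq:rad},
\[
v(z^k\mathbf 1_{|z|>r_k})^2\le r_k^{-2l}\,\E S(|z|^{2(k+l)})
\le C\sqrt m\,\ee^{k^2/2m-\beta_k}\le C\ell\beta_k\ee^{-\beta_k}w_k .
\]
This is $o(w_k)$ uniformly in $k$. By orthogonality, $S(f)-S(g+h)\to0$ in $L^2$, and $v(g)$ and $v(h)$ are bounded. The variable $S(g+h)$ and its square have mean zero, and $v(g+h)^2\to1/2$. It remains to show that, for fixed $r\ge3$, every cumulant $\kappa(g_1,\dots,g_r)$ with $g_i\in\{g,\bar g,h,\bar h\}$ tends to zero.

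\textbf{Case 1 (no argument is $h$ or $\bar h$).} Let $f_0=\sum_{k\le D}a_kz^k$. For $k\le D$ we have $\beta_k\ge n^{\epsilon/4}$, so $\|S(f_0)-S(g)\|_2\le\exp(-n^c)$. By Lemma \ref{lem:schur} and \eqref{eq:sup}, each fixed $L^s$ norm of this difference is $O(n^2)$. By H\"older's inequality the difference tends to zero in every $L^s$. The claim follows from Lemma \ref{lem:schur}, since $D=o(\sqrt n)$.

\textbf{Case 2 (exactly one argument is $h$ or $\bar h$).} That argument has angular frequencies of modulus greater than $D\ell$. The other arguments have frequencies of modulus at most $D$. For $\ell\ge r$ the frequencies cannot sum to zero, so the cumulant vanishes by rotation invariance.

\textbf{Case 3 (at least two arguments are $h$ or $\bar h$).} Since $r\ge3$, we can order the arguments so that two of $g_2,\dots,g_r$ are of this kind. Every term in Lemma \ref{lem:cum} then contains a factor $\|h\|_\infty$. By \eqref{eq:sup}, the cumulant is at most $n^{-\epsilon/4+o(1)}$ in modulus.

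Hence $S(f)\stackrel d\to Z/\sqrt2$. The two blocks are independent, so the proof of Proposition \ref{prop:G} is complete.

\section{Counting index chains}\label{sec:count}
In this section $m=\lceil n/2\rceil$ is the number of vertices.

\subsection{Chains and P\'olya's urn}
\begin{defn}[Index chain]
A chain of length $K$ is a sequence $\bi=(i_t)_{t\in\mathbb Z_K}$ in $\{1,\dots,n\}$. At time $t$ it visits the vertex $u_t=\{i_t,i_t^*\}$ and uses the edge $e_t$ containing $(i_t,i_{t+1})$. Its \emph{profile} $\Gamma$ is given by $\Gamma_e=\#\{t:e_t=e\}$. An edge is \emph{repeated} if $\Gamma_e\ge2$. The \emph{excess} of the chain is $\sum_e(\Gamma_e-1)_+$. We write $\mathcal E_{q,j}$ for the set of chains with excess $q$ and exactly $j$ repeated edges.
\end{defn}

Thus $\Tr M^K=n^{-K/2}\sum_{\bi}x^{\Gamma(\bi)}$. Let $D_u$ be the number of visits to the vertex $u$. Let $D_o$ be the number of visits to the central vertex, with $D_o=0$ for even $n$. The weight
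\[
\omega(\bi)=2^{D_o}\prod_uD_u!
\]
depends only on the profile. We claim that
\begin{equation}\label{eq:best}
\text{at most $\omega(\bi)$ chains have the same profile and the same initial index as $\bi$.}
\end{equation}
Indeed, prescribe at each vertex the order in which its outgoing edges are used. This can be done in at most $\prod_uD_u!$ ways. The current index and the edge then determine the next index, except at the central index, where there are at most two choices.

Let $\mathbf P_K$ be the probability measure on chains of length $K$ that is proportional to $\omega$. Each vertex sequence comes from $2^{K-D_o}$ chains. So under $\mathbf P_K$ the vertex sequence has law
\[
\frac{\prod_uD_u!}{m(m+1)\cdots(m+K-1)},
\]
which is the law of $K$ draws from P\'olya's urn with one initial ball of each of $m$ colours. The total weight is $2^Km(m+1)\cdots(m+K-1)\le n^K\ee^{K^2/n}$. Hence, for every set $\mathcal A$ of chains of length $K$,
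\begin{equation}\label{eq:polya}
n^{-K}\sum_{\bi\in\mathcal A}\omega(\bi)\le\ee^{K^2/n}\,\mathbf P_K(\mathcal A).
\end{equation}
The exponential factor is the same as in $w_K$, which is what allows us to reach the sharp constant.

The urn is exchangeable, so any $s$ draws have the law of the first $s$. Let $\pi$ be a partition of a set $\cS\subset\mathbb Z_K$ of size $s$ into $|\pi|$ blocks. Then
\begin{equation}\label{eq:part}
\mathbf P_K\big(\text{the level sets of }(u_t)_{t\in\cS}\text{ are the blocks of }\pi\big)\le m^{|\pi|-s}\prod_{B\in\pi}|B|!\,.
\end{equation}

\subsection{Repeated edges}
\begin{lemma}\label{lem:rep}
Let $1\le k<K\le2\sqrt{n\ell}$ and $1\le j\le q$. With an absolute constant $C$,
\begin{align}
k(K-k)\,\mathbf P_K(\mathcal E_{q,j}\cap\{e_0=e_k\})&\le(\ell^Cq/n)^q\,q^{-j/4},\label{eq:pin}\\
\mathbf P_K(\mathcal E_{q,j})&\le(\ell^Cq/n)^q\,q^{-j/4}.\label{eq:unpin}
\end{align}
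\end{lemma}
\begin{proof}
A chain in $\mathcal E_{q,j}$ has $e_t=e_{t+k}$ for some $t$ and some $1\le k<K$. The measure $\mathbf P_K$ is invariant under rotation of time, and $K\sum_k\frac1{k(K-k)}\le C\ell$. So \eqref{eq:unpin} follows from \eqref{eq:pin}, which we prove in four steps.

\textbf{Step 1 (the pattern of a chain).} Take a chain in $\mathcal E_{q,j}$ with $e_0=e_k$. For each repeated edge $e$ let $\cT_e=\{t:e_t=e\}$, and let $\cT$ be the union of these sets. Then $|\cT|=q+j$. Put
\[
\cS=\cT\cup(\cT+1),\qquad s=|\cS|,\qquad\rho=s-q-j.
\]
We have $0,k\in\cS$ and $q<s\le\min(4q,K)$. Let $\pi$ be the partition of $\cS$ into the level sets of $u_t$. All its blocks have at least two elements.

The sets $\cT_e$ and the $\rho$ singletons of $\cS\setminus\cT$ form a refinement of $\pi$ with $j+\rho$ pieces. Let $y=j+\rho-|\pi|$, so that $0\le y\le s$ and
\begin{equation}\label{eq:def}
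s-|\pi|=q+y.
\end{equation}
A block made of $a\ge2$ pieces contributes $a-1\ge a/2$ to $y$. So at most $2y$ pieces fail to be blocks. Singletons are never blocks, which gives $\rho\le2y$.

Call a maximal cyclic interval of $\mathbb Z_K\setminus\cS$ a \emph{gap}. Each gap is followed by one of the $\rho$ points of $\cS\setminus(\cT+1)$. Hence $\cS$ has at most $2y$ gaps.

The sets $\cT_e+1$ and the singletons of $\cS\setminus(\cT+1)$ form a second refinement of $\pi$ with $j+\rho$ pieces. Again at most $2y$ of them fail to be blocks. So for at least $j-4y$ repeated edges, both $\cT_e$ and $\cT_e+1$ are blocks. Call a block $B$ a \emph{copy} if $0\notin B$ and $B-1$ is also a block. Then $\pi$ has at least
\[
b_0=(j-4y-1)_+
\]
copies. We now fix $s$ and $y$, and sum \eqref{eq:part} over all pairs $(\cS,\pi)$ with these properties.

\textbf{Step 2 (the sum over $\pi$).} Fix $\cS\subset\{0,\dots,K-1\}$. The blocks that are not copies determine $\pi$. Indeed, the least point $t$ not yet covered is the minimum of a copy, and that copy is the shift of the known block containing $t-1$.

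Suppose that there are $b$ copies, and $a$ other blocks covering $s_0$ points. The set of these $s_0$ points can be chosen in at most $2^s$ ways. The sum of $\prod|B|!$ over its partitions into $a$ blocks is the Lah number
\[
\binom{s_0-1}{a-1}\frac{s_0!}{a!}\le2^ss^{s_0-a}.
\]
Each copy satisfies $|B|!\le2s^{|B|-2}$, so the copies contribute a factor of at most $2^bs^{s-s_0-2b}$. By \eqref{eq:def}, the total exponent of $s$ is $s-a-2b=q+y-b$. Summing over $b\ge b_0$, we find that the sum of \eqref{eq:part} over $\pi$ is at most
\begin{equation}\label{eq:sumpi}
C^s(s/m)^{q+y}s^{-b_0}.
\end{equation}

\textbf{Step 3 (the number of sets $\cS$).} List $\cS$ in increasing order. Record the rank of $k$, and record which elements are followed by a gap. There are at most $s2^s$ records. The points $0$ and $k$ cut $\mathbb Z_K$ into two arcs, of lengths $k$ and $K-k$. The record determines the number of gaps in each arc and their total length.

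If an arc has $a\ge1$ gaps, their lengths can be chosen in at most $K^{a-1}/(a-1)!\le\ee^s(K/s)^{a-1}$ ways. If it has $a=0$ gaps, there is no choice, and the arc has length at most $s$. In both cases, the length of the arc times the number of choices is at most $s\ee^s(K/s)^a$. There are at most $2y$ gaps in all, and $s\le K$. Therefore
\begin{equation}\label{eq:sumS}
k(K-k)\,\#\{\cS\}\le C^s(K/s)^{2y}.
\end{equation}

\textbf{Step 4 (conclusion).} The product of \eqref{eq:sumpi} and \eqref{eq:sumS} is
\[
C^s(s/m)^q\,(K^2/m)^y\,s^{-y-b_0}.
\]
Here $K^2/m\le8\ell$, $y\le s\le4q$ and $y+b_0\ge(j-1)/4$. Since $q\le s$ and $s^{1/4}\le C^q$, the product is at most $(\ell^Cq/n)^qq^{-j/4}$. Summing over the $O(q^2)$ values of $(s,y)$ proves \eqref{eq:pin}.
\end{proof}

In both remaining proofs we use the following elementary bound. If each member of a finite family $(\zeta_\Gamma)$ in $L^2$ is orthogonal to all but at most $\Delta$ members, then
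\begin{equation}\label{eq:almost}
\E\Big|\sum_\Gamma\zeta_\Gamma\Big|^2\le\Delta\sum_\Gamma\E|\zeta_\Gamma|^2 .
\end{equation}

\subsection{Proof of Proposition \ref{prop:R}}
By Lemma \ref{lem:trunc} and Chebyshev's inequality, it suffices to show that $\|R(x)\|_2\le n^{-c}$, with $c=c(p)$, when all $|x_e|\le C\Lambda$.

Sort the profiles in $R$ into classes by three parameters: the number $j_2$ of edges with $\Gamma_e=2$, the number $j_3$ of edges with $\Gamma_e\ge3$, and $h=\sum_e(\Gamma_e-3)_+$. Fix a class $\mathcal F$. Its chains lie in $\mathcal E_{q,j}$, where $j=j_2+j_3$ and $q=j_2+2j_3+h$, and $1\le q\le d$. Since the sixth moments are bounded,
\begin{equation}\label{eq:R1}
\E|x^\Gamma|^2\le C^q\Lambda^{2h},\qquad\Gamma\in\mathcal F.
\end{equation}

For a profile of length $k$, the coefficient $c_\Gamma$ is $a_kn^{-k/2}$ times the number of chains with that profile. There are at most $2k$ possible initial indices, so by \eqref{eq:best} this number is at most $2k\omega$. By \eqref{eq:polya}, \eqref{eq:unpin} and \eqref{eq:norm},
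\begin{equation}\label{eq:R2}
\sum_{\Gamma\in\mathcal F}|c_\Gamma|^2\le\sum_k2k|a_k|^2\ee^{k^2/n}\,\mathbf P_k(\mathcal E_{q,j})\le(\ell^Cq/n)^qq^{-j/4}.
\end{equation}

Next fix $\Gamma\in\mathcal F$, and count the $\Gamma'\in\mathcal F$, of any length, with $\E x^\Gamma\bar x^{\Gamma'}\ne0$. Since $\E x_e=\E x_e^2=0$, an edge that occurs in only one of the two profiles has multiplicity at least three there. So $\Gamma'$ is determined by the following data, because its simple edges are then the remaining edges of $\Gamma$.
\begin{enumerate}
\item The edges of $\Gamma$ that are absent from $\Gamma'$. There are at most $2^{j_3}$ choices.
\item The double edges of $\Gamma'$. They occur in $\Gamma$, so there are at most $d^{j_2}/j_2!$ choices.
\item The $j_3$ edges of $\Gamma'$ of multiplicity at least three. Suppose that $\Gamma'$ visits $a$ vertices not visited by $\Gamma$. Each of them is the head of such an edge. Choose these vertices, in at most $m^a/a!$ ways. All vertices of $\Gamma'$ now lie in a known set of size at most $2d$. Choose one incoming edge for each new vertex, and then the other $j_3-a$ edges. The number of choices is at most
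\[
\sum_{a=0}^{j_3}\frac{(4md)^a}{a!}\,\frac{(8d^2)^{j_3-a}}{(j_3-a)!}\le\frac{(Cnd)^{j_3}}{j_3!}.
\]
\item The multiplicities of these $j_3$ edges. There are at most $2^{h+j_3}$ choices.
\end{enumerate}
Since $1/a!\le\ee^qq^{-a}$ for all $a\ge0$, we may use \eqref{eq:almost} with $\Delta=C^q(d/q)^{j_2}(nd/q)^{j_3}$. Together with \eqref{eq:R1} and \eqref{eq:R2}, this gives
\[
\E\Big|\sum_{\Gamma\in\mathcal F}c_\Gamma x^\Gamma\Big|^2
\le\ell^{Cq}\Big(\frac dn\Big)^{j_2}\Big(\frac{q^{3/4}d}n\Big)^{j_3}\Big(\frac{q\Lambda^2}n\Big)^h
\le\ell^{Cq}n^{-j_2/2-j_3/8-2\delta h},
\]
where we used $q\le d\le\sqrt{n\ell}$. The right side is at most $(\ell^Cn^{-c_1})^q$ with $c_1=\min(\frac1{16},2\delta)$. There are at most $(q+1)^2$ classes for each $q$. The triangle inequality now gives $\|R(x)\|_2\le\ell^Cn^{-c_1/2}$. \qed

\subsection{Proof of Proposition \ref{prop:Y}}
For each edge $e$, fix a pair $(\alpha,\beta)\in e$. Let $\mathcal C_k(e)$ be the set of chains of length $k$ with no repeated edge and with $(i_0,i_1)=(\alpha,\beta)$. Rotation of time and the reflection $i\mapsto i^*$ preserve profiles. Hence
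\[
\partial_eQ=|e|\sum_kka_kn^{-k/2}\sum_{\bi\in\mathcal C_k(e)}x^{\Gamma(\bi)}/x_e,\qquad|e|\le2 .
\]
Square this sum, and concatenate each pair of chains from $\mathcal C_k(e)\times\mathcal C_l(e)$. The result is a chain of length $k+l$ that starts at $\alpha$, has $e_0=e_k=e$, and uses no edge more than twice. It therefore lies in $\mathcal E_{q,q}$ for some $q\ge1$. It determines the pair, because $k$ is the second time at which $e$ is used. Grouping the terms by $q$, we write
\[
(\partial_eQ)^2=\sum_{q\ge1}Y_{e,q},\qquad A_{e,q}=\sup_{x\text{ admissible}}\E|Y_{e,q}(x)|^2 .
\]

\textbf{Case 1 ($q=1$).} The polynomial $Y_{e,1}$ consists exactly of the multilinear monomials of $(\partial_eF)^2$ that do not contain $x_e$, with the same coefficients. Indeed, such a monomial can only be a product of two multilinear monomials of $\partial_eF$ without $x_e$, and these are the monomials of $\partial_eQ$. By orthogonality, \eqref{eq:ml} and Proposition \ref{prop:G}(ii),
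\[
\sum_eA_{e,1}\le2\sum_e\E|\partial_eF(\gamma)|^4\le C\ell^3\Theta .
\]

\textbf{Case 2 ($q\ge2$).} A monomial of $Y_{e,q}$ has $q-1$ squared variables, and its other variables appear to the first power. Its squared $L^2$ norm is at most $C^q$. Two such monomials are orthogonal unless they contain the same variables. So \eqref{eq:almost} applies with $\Delta=\binom{2d}{q-1}\le C^q(d/q)^{q-1}$.

By \eqref{eq:best}, each coefficient of $Y_{e,q}$ is a sum over at most $\omega$ concatenated chains. Apply the Cauchy--Schwarz inequality to this sum. By \eqref{eq:polya}, the sum of the squared moduli of the coefficients, over all monomials and all $e$, is at most
\[
16\sum_{k,l}(kl)^2|a_k|^2|a_l|^2\ee^{(k+l)^2/n}\,\mathbf P_{k+l}(\mathcal E_{q,q}\cap\{e_0=e_k\})
\le\ee^{2d^2/n}(\ell^Cq/n)^q .
\]
In the last step we used \eqref{eq:pin} and \eqref{eq:norm}. Consequently,
\[
\sum_eA_{e,q}\le\ell^{Cq}\,\ee^{2d^2/n}\,n^{-1}(d/n)^{q-1}\le\ell^{Cq}\,n^{-(q-2)/2}\,\Theta .
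\]

Finally, $A_e^{1/2}\le\sum_qA_{e,q}^{1/2}$. Minkowski's inequality and the two cases give
\[
\Big(\sum_eA_e\Big)^{1/2}\le\sum_{q\ge1}\Big(\sum_eA_{e,q}\Big)^{1/2}\le\ell^C\Theta^{1/2}.
\]
This proves Proposition \ref{prop:Y}, and with it Theorem \ref{thm:main}. \qed

\section{Sharpness of the thresholds}\label{sec:sharp}
We return to the notation of Section \ref{sec:gauss}.

\subsection{Proof of Theorem \ref{thm:sharp}(a)}
Let $d=\lfloor t\sqrt n\rfloor$. By Theorem \ref{thm:comp} it suffices to consider $W_n=\LL_{f_n}(G)/\sqrt{V_n(f_n)}$. This variable is centered, and its fourth moment is bounded by Lemma \ref{lem:schur}.

In Wick's expansion of $\E[\Tr X^k\Tr X^l\,\overline{\Tr X^{k+l}}]$ all terms are positive. Cut the third cycle into an arc of length $k$ and an arc of length $l$, and match these arcs in order with rotations of the first two cycles. This gives $kl(k+l)$ distinct pairings. Each leaves $k+l-1$ free indices, so the expectation is at least $kl(k+l)/m$.

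The other terms of $\E\, S(f_n)^2\overline{S(f_n)}$ vanish by rotation invariance, and third moments of independent centered variables add. Since $V_n(f_n)\le Cd^2$,
\[
\E W_n^2\overline{W_n}\ge\frac c{nd^3}\sum_{k+l\le d}kl(k+l)\ge c>0 .
\]
By uniform integrability, every limit point is centered and has a nonzero third moment. It is therefore not Gaussian. \qed

\subsection{Proof of Theorem \ref{thm:sharp}(b)}
Let $m=n/2$ and $\alpha=2/\sqrt\theta$, so that $k\sim\sqrt{\theta m\ell}$. For Gaussian entries, $\Tr M^k$ is the sum of two independent copies of $S(z^k)$.

Under the density $|\varphi_j|^2$, the variable $m|z|^2$ has the Gamma$(j+1)$ law. Let $U(s)$ be the expected number of eigenvalues of $X$ with $m|\lambda|^2>s$. Then
\[
-U'(s)=\sum_{j<m}\frac{s^j\ee^{-s}}{j!},\qquad U''(s)=\frac{s^{m-1}\ee^{-s}}{(m-1)!}.
\]
Tail integrals of log-concave functions are log-concave, so $U$ is log-concave. For $s=m+a$ with $a\asymp\sqrt{m\ell}$, Stirling's formula and integration give
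\[
U''(s)\sim\frac{\ee^{-a^2/2m}}{\sqrt{2\pi m}},\qquad
-U'(s)\sim\frac maU''(s),\qquad
U(s)\sim\frac{m^2}{a^2}U''(s).
\]
Define $s_m$ by $U(s_m)=1$. Then $s_m-m\sim\sqrt{m\ell}$, and $-U'/U\sim\sqrt{\ell/m}$ uniformly for $s=s_m+O(\sqrt m)$.

Put $b=(s_m/m)^{k/2}=n^{\sqrt\theta/2+o(1)}$. The expected number of eigenvalues with $|\lambda|^k>by$ is $\nu_m(y)=U(s_my^{2/k})$. For fixed $y>0$ we have $s_m(y^{2/k}-1)=(1+o(1))(2m/k)\log y$, so $\nu_m(y)\to y^{-\alpha}$. The tangent line bound for $\log U$ at $s_m$, together with $y^{2/k}-1\ge(2/k)\log y$, gives $\nu_m(y)\le y^{-\alpha_m}$ for all $y>0$, where $\alpha_m\to\alpha\in(0,2)$.

Let $\psi(z)=\exp(\mathrm i\Re(\bar\xi z^k)/b)-1$. Its average over the circle $|z|^k=by$ is $J_0(|\xi|y)-1=O(\min(1,y^2))$, where $J_0$ is the Bessel function. The two facts about $\nu_m$ imply
\begin{equation}\label{eq:trace}
\Tr P\psi P\to\int_0^\infty\big(J_0(|\xi|y)-1\big)\alpha y^{-\alpha-1}\,dy=-c_\alpha|\xi|^\alpha,\qquad c_\alpha>0.
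\end{equation}

We next show that $\|P\psi P\|_{\HS}\to0$. The entry $\langle\psi\varphi_i,\varphi_j\rangle$ vanishes unless $i\equiv j\pmod k$. Since $|\psi|\le C(|z|^k/b)^{1/\sqrt\theta}$, the Cauchy--Schwarz inequality bounds its squared modulus by $C\eta_i\eta_j$, where
\[
\eta_j=b^{-1/\sqrt\theta}\,\frac{\Gamma(j+1+\tau)}{j!\,m^\tau},\qquad\tau=\frac k{2\sqrt\theta}\sim\frac{\sqrt{m\ell}}2 .
\]
Here $\Gamma$ is Euler's function. Stirling's formula gives $\eta_{m-1}=n^{-1/2+1/8+o(1)}$. Also $\eta_{j-1}/\eta_j=j/(j+\tau)\le1-m^{-1/2}$ for $1\le j<m$. Since $k\ge\sqrt m$, summing the geometric series gives
\[
\|P\psi P\|_{\HS}^2\le C\sqrt m\,\eta_{m-1}^2=n^{-1/4+o(1)}.
\]
By Lemma \ref{lem:dpp} and \eqref{eq:trace}, the characteristic function of $S(z^k)/b$ at $\xi$ is
\[
\det(I+P\psi P)=\exp\big(\Tr P\psi P+O(\|P\psi P\|_{\HS}^2)\big)\to\ee^{-c_\alpha|\xi|^\alpha}.
\]
This proves \eqref{eq:stable} for Gaussian entries, with $b_n=(2c_\alpha)^{1/\alpha}b$.

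Finally, suppose that the third moments of the entries vanish and that $\theta<2$. The polynomial $f=z^k/\sqrt{w_k}$ is normalized, and $\Theta=n^{\theta-3/2+o(1)}$. Moreover,
\[
\Tr M^k/b_n=B_n(Q+R),\qquad B_n=\sqrt{w_k}/b_n=n^{(\sqrt\theta-1)^2/4+o(1)}.
\]
By Proposition \ref{prop:R}, $B_nR\to0$ in probability for both $x$ and $\gamma$ if $(\sqrt\theta-1)^2<4c_0$. Now repeat the replacement from Theorem \ref{thm:comp} for the characteristic function of $B_nQ$. There is no central edge, and three moments match. So the total change is at most
\[
CB_n^4\sum_eA_e\le n^{(\sqrt\theta-1)^2+\theta-3/2+o(1)}.
\]
Both errors tend to zero when $\theta$ is close enough to one, depending only on $p$. \qed

\appendix
\section{}
The first two lemmas are classical.

\begin{lemma}[{\cite{Gi}; see also \cite{HKPV}}]\label{lem:dpp}
The eigenvalues of the Ginibre matrix $X$ have joint density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|^2\prod_i\ee^{-m|\lambda_i|^2}$. The functions $\varphi_j(z)=(m^j/j!)^{1/2}z^j$ are orthonormal in $L^2(\frac m\pi\ee^{-m|z|^2}d^2z)$. Let $P$ be the projection onto the span of $\varphi_0,\dots,\varphi_{m-1}$, and let functions act by multiplication. For measurable $g$ of at most polynomial growth,
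\[
\E\prod_i(1+g(\lambda_i))=\det(I+PgP),\qquad\E S(g)=\Tr PgP,
\]
\[
v(g)^2=\|(I-P)gP\|_{\HS}^2=\|(I-P)\bar gP\|_{\HS}^2\le\E S(|g|^2).
\]
\end{lemma}

\begin{lemma}[{\cite[Section I.4]{Ma}, \cite{DS}}]\label{lem:hall}
Under the substitution $\mathsf p_k\mapsto\sqrt kZ_k$, the Hall inner product on symmetric functions becomes the $L^2$ inner product. In particular, the Schur functions become orthonormal.
\end{lemma}

\begin{lemma}\label{lem:ros}
If $g$ is a polynomial with $g(0)=0$, then $\E|S(g)|^4\le2v(g)^4+C\,\E S(|g|^4)$.
\end{lemma}
\begin{proof}
We have $\E|S(g)|^4=2v(g)^4+\kappa(g,g,\bar g,\bar g)$. Expand the logarithm of the determinant in Lemma \ref{lem:dpp}. This writes the cumulant as a fixed linear combination of traces $\Tr\prod_iPu_iP$, where $|u_i|=|g|^{b_i}$, $b_i\ge1$ and $\sum_i b_i=4$.

A singular value of $PuP$ with unit singular vectors $\psi,\psi'$ is at most $\int|u|\frac{|\psi|^2+|\psi'|^2}2$. By Jensen's inequality, for $r\ge1$ the $r$th powers of the singular values sum to at most $\E S(|u|^r)$. H\"older's inequality for Schatten norms, with exponents $4/b_i$, therefore bounds each trace by $\E S(|g|^4)$.
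\end{proof}

\begin{lemma}\label{lem:grad}
If $H$ is a polynomial of degree at most $d$ in $Z_1,Z_2,\dots$, with no conjugates, then $\E\big(\sum_i|\partial_iH|^2\big)^2\le d^2\,\E|H|^4$.
\end{lemma}
\begin{proof}
For $u=|H|^2$ we have $(\sum_i|\partial_iH|^2)^2=\sum_{i,j}|\partial_i\bar\partial_ju|^2$. The function $u$ is a combination of complex Hermite polynomials of bidegrees $(a,b)$ with $a,b\le d$. In this orthogonal basis the quadratic form $\sum_{i,j}\E|\partial_i\bar\partial_ju|^2$ is diagonal, with eigenvalues $ab\le d^2$.
\end{proof}

\begin{lemma}\label{lem:haar}
If $B$ is a deterministic $m\times m$ matrix and $U$ is a Haar unitary matrix, then
\[
\sum_{a,b}\E|(U^*BU)_{ab}|^4\le Cm^{-2}\|B\|_{\HS}^4+Cm^{-3}|\Tr B|^4 .
\]
\end{lemma}
\begin{proof}
The scalar part of $B$ gives the second term, so assume that $\Tr B=0$. For a standard complex Gaussian vector $\zeta$, the centered quadratic form $\zeta^*B\zeta$ has fourth moment at most $C\|B\|_{\HS}^4$. The direction $w=\zeta/|\zeta|$ is independent of $|\zeta|$, and $\E|\zeta|^8\ge m^4$. Thus $\E|w^*Bw|^4\le Cm^{-4}\|B\|_{\HS}^4$. By polarization, each entry of $U^*BU$ is a bounded combination of at most four such forms in uniformly distributed unit vectors.
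\end{proof}

\end{document}
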